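\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sz}{\mathbb{S}}
\newcommand{\Cn}{\mathbb{C}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ym}{y_{\max}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Yk}{Y^{(k)}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\done}{\hfill$\square$}
\allowdisplaybreaks

\begin{document}
\title{Minimax Rates for Learning Structured Mixtures of Exponential Families}
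\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal inference and analog computing give rise to mixtures of pairwise exponential families whose components have a common interaction matrix and different linear parameters. We observe $n$ samples in dimension $t$, with hidden labels from a known class of $e^L$ sequences. For two components, Sood and Shah proved that $\widetilde O((t^5+t^3L)/\varepsilon^2)$ samples suffice to estimate all parameters to accuracy $\varepsilon$. We reduce this to $O((t^2+L)/\varepsilon^2+\sqrt t\,L/\varepsilon)$, and to $O(t^2/\varepsilon^2+L/\varepsilon)$ for the interaction matrix alone. The bounds hold for any fixed number of components, with no high-temperature, separation or eigenvalue condition. Lower bounds for Ising models show that our rate for the interaction matrix is minimax optimal, and that the joint rate is minimax optimal whenever $L\le\max\{n/t,\,n^{3/4}t^{1/4}\}$. At any fixed confidence level, the estimator needs a number of convex programs and arithmetic operations that is polynomial in $n$, $t$ and the size of the class.
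\end{abstract}

\section{Introduction}

\noindent A hidden variable that shifts several observed coordinates at once makes them look as if they interact. Telling such shifts apart from real interactions is a basic task in causal inference with unobserved confounding \cite{SDSW,SScausal} and in the calibration of quantum annealers \cite{anneal}. A natural model for both is a mixture of pairwise exponential families in which only the linear parameter depends on the hidden label.

Sood and Shah \cite{SS} studied this model with two components, when the sequence of $n$ labels lies in a known class $\Sz$. Put $L=\log|\Sz|$ and let $t$ be the dimension. Their loss $d_n$, recalled in \eqref{eq:dn}, combines the Frobenius error of the interaction matrix with the root mean squared error of the linear parameters. By their main result \cite[Thm.~2]{SS} and their entropy estimates, $\widetilde O(t(t^2+L)/(\lambda_*\varepsilon^2))$ samples give $d_n\le\varepsilon$. Here $\lambda_*$ is an eigenvalue of a feature moment matrix. It is at most a constant, and they show that $\lambda_*\gtrsim t^{-2}$. They give no lower bound. We ask how much the dimension and the unknown labels really cost.

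\medskip
\noindent\textbf{Contributions.}
At a fixed confidence level and for $n\gtrsim t^2+L$, Theorem~\ref{thm:upper} gives an estimator with
\begin{equation}\label{eq:intro}
\|\check\Theta-\Theta^\star\|_\F^2\lesssim\frac{t^2}{n}+\frac{L^2}{n^2},
\qquad
d_n^2\lesssim\frac{t^2+L}{n}+\frac{tL^2}{n^2}.
\end{equation}
It covers every alphabet allowed in \cite{SS}. It also covers any fixed number of components, an extension that \cite{SS} leaves to future work. The sufficient sample sizes for accuracy $\varepsilon\le1$ compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
\hline
\cite{SS}, in general & $\{t^5\log(2+t/\varepsilon^2)+t^3L\}/\varepsilon^2$\\
\cite{SS}, assuming $\lambda_*\gtrsim1$ & $\{t^3\log(2+t/\varepsilon^2)+tL\}/\varepsilon^2$\\
Here, all parameters & $(t^2+L)/\varepsilon^2+\sqrt t\,L/\varepsilon$\\
Here, interaction matrix & $t^2/\varepsilon^2+L/\varepsilon$\\
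\hline
\end{tabular}
\end{center}

The label entropy enters the interaction error only at second order, so the known-label rate survives up to $L\asymp t\sqrt n$. In the linear parameters the same second-order term is multiplied by $t$. Theorem~\ref{thm:lower} shows that neither term is an artifact of the proof. For Ising models and a worst-case class of the given size, the first bound in \eqref{eq:intro} is optimal throughout its range. The second is optimal for $L\le\max\{n/t,n^{3/4}t^{1/4}\}$. For two components and larger $L$, we do not determine the joint rate.

\medskip
\noindent\textbf{Related Work.}
The closest work is \cite{SS}, whose model and loss we adopt. It builds on interaction screening \cite{VMLC} and on the estimation of unit-level fields in \cite{SDSW}. Pseudo-likelihood \cite{Besag,Chatterjee} has entropy-based guarantees for Ising models when the field is known \cite{DDDK}, or when the interaction matrix is known up to a scalar \cite{DDDGK,PDS}. Those bounds on the squared error are linear in the entropy, and so is the bound for our pilot estimator. The rates \eqref{eq:intro} come from a second stage. Learning one Ising model in total variation is studied in \cite{DMR,DKY}, and our $t^2/n$ lower bound is the usual packing argument, as in \cite{DMR}. Mixtures of sparse graphical models with independent labels are treated in \cite{AHHK} under rank conditions.

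Several of our tools are borrowed. The bias caused by fitting labels is an incidental-parameter effect \cite{NS}. We reduce it by combining a classical one-step linearization with selection by pairwise tests \cite{Birge,DL}. Conditioning on some coordinates to weaken the dependence among the others is an idea of \cite{DDDK}. We carry it out with the Edwards--Sokal coupling \cite{ES}, which was used for anti-concentration in \cite{Chang}. We also use the method of mixtures \cite{PKL} and a small-ball argument \cite{Mendelson}. The lower bounds combine soft covering \cite{Wyner} with moment matching by Gauss quadrature \cite{WY}.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:results} gives the estimator, the two theorems and their consequences. The proofs are in the appendix.

\medskip
\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $e_s$ for a coordinate vector, $\circ$ for the entrywise product and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Row $k$ of a matrix $M$, viewed as a column vector, is $M_k$, and column $s$ is $M_{\cdot s}$. Positive constants $c,C$ may change from line to line. They depend only on the model constants $\mathcal U,\ym,\alpha,\beta,K$ defined below, as do numbered constants and those hidden in $\lesssim$ and $O(\cdot)$. The notation $\widetilde O(\cdot)$ also hides logarithms. For a failure probability $\delta\in(0,1)$ we put $\ell=\log(e/\delta)$.

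\section{Setup}\label{sec:setup}

\subsection{Model}
Let $\mathcal U$ be a probability measure on $\mathcal Y\subseteq\R$. There are $K$ components, and the label sequence $z^\star$ is an unknown member of a known class $\Sz\subseteq[K]^n$ with $\log|\Sz|\le L$. The samples $Y^{(1)},\dots,Y^{(n)}\in\mathcal Y^t$ are independent. With respect to $\mathcal U^{\otimes t}$, the density of $\Yk$ is proportional to
\begin{equation}\label{eq:model}
\exp\{y^\top\gamma^{\star(k)}+y^\top\Theta^\star y\},\qquad \gamma^{\star(k)}=\gamma^\star_{z^\star_k}.
\end{equation}
Random labels are covered by conditioning on them. The setting of \cite{SS} has $K=2$ and $\mathcal U$ uniform. Ising models have $\mathcal U$ uniform on $\{-1,+1\}$.

Let $A(h)=\log\int e^{hy}\,\mathcal U(dy)$. Given the other coordinates, $\Yk_s$ has density $e^{hy-A(h)}$, where $h=(\gamma^{\star(k)}+2\Theta^\star\Yk)_s$ is its \emph{local field}. Its conditional mean is $A'(h)$.

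\subsection{Key Assumptions}
\begin{assumption}\label{as:1}
$\mathcal Y\subseteq[-\ym,\ym]$, and $\mathcal U$ is not a point mass.
\end{assumption}
\begin{assumption}\label{as:2}
Each $\gamma_u^\star$ lies in $\Lambda_\gamma=[-\alpha,\alpha]^t$. The matrix $\Theta^\star$ lies in the set $\Lambda_\Theta$ of symmetric zero-diagonal matrices with entries in $[-\alpha,\alpha]$ and row $\ell_1$ norms at most $\beta$.
\end{assumption}

These are the boundedness conditions of \cite{SS}, and $\beta$ need not be small. All local fields are bounded by $h_{\max}=\alpha+2\beta\ym$. On $[-h_{\max}-1,h_{\max}+1]$ we have $A''\ge c$, and the first four derivatives of $A$ are bounded.

\subsection{Goal}
Let $\Cn$ be the set of tuples $p=(\Theta,\{\gamma_{z_k}\}_{k\in[n]})$ with $\Theta\in\Lambda_\Theta$, $z\in\Sz$ and $\gamma_1,\dots,\gamma_K\in\Lambda_\gamma$. We estimate the true tuple $p^\star$ in the loss of \cite{SS},
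\begin{equation}\label{eq:dn}
d_n(p,p^\star)^2=4\|\Theta-\Theta^\star\|_\F^2+\frac1n\sum_{k=1}^n\|\gamma^{(k)}-\gamma^{\star(k)}\|^2 .
\end{equation}

\section{Main Results}\label{sec:results}

\subsection{Estimation Algorithm}
Let $\bY$ be the $n\times t$ matrix with rows $\Yk$. For a tuple $p$, let $\Gamma$ have rows $\gamma^{(k)}$ and let $H(p)=\Gamma+2\bY\Theta$ be its matrix of local fields. Put $J^\star=2\Theta^\star$.

\smallskip
\noindent\emph{Pilot.} Let $\widehat p$ minimize the negative log pseudo-likelihood
\[
\sum_{k,s}\{A(H_{ks}(p))-\bY_{ks}H_{ks}(p)\}
\]
over $\Cn$. With $r(y,h)=(y-A'(h))/A''(h)$, define
\[
\widehat H=H(\widehat p),\qquad \widehat R_{ks}=r(\bY_{ks},\widehat H_{ks}),\qquad T=\widehat H+\widehat R .
\]
For $m\in\R^t$, the vector $Tm$ approximately follows a linear regression on $\bY$. Its slope is $J^\star m$, and its intercept depends only on the label.

\smallskip
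\noindent\emph{Candidates.} Form a finite list $\cJ$ of zero-diagonal $t\times t$ matrices in one of two ways.
\begin{itemize}
\item The \emph{long list} is a $1/n$-net of $2\Lambda_\Theta$ in Frobenius norm.
\item The \emph{short list} has one matrix $J^z$ for each $z\in\Sz$. Keep the samples whose class under $z$ has at least $n/(Kt)$ members. For each $s$, minimize $\sum_k\{A(h_k)-\bY_{ks}h_k\}$ over the kept samples, where $h_k=\omega_{z_k}+b^\top\Yk$. The variables are the scalars $\omega_u$ and the vector $b$, subject to $b_s=0$ and $\max_k|h_k|\le h_{\max}+1$. Column $s$ of $J^z$ is a minimizing $b$.
\end{itemize}

\smallskip
\noindent\emph{Selection.} For $z,z'\in\Sz$, the \emph{cells} of $(z,z')$ are the level sets of $k\mapsto(z_k,z'_k)$. Let $P_{z,z'}$ be the orthogonal projection of $\R^n$ onto the vectors that are constant on cells, and let $P^\perp_{z,z'}=\Id-P_{z,z'}$. Our test functions are
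\[
\cG=\{g_{a,\kappa}:y\mapsto\tanh(a^\top y-\kappa)\ :\ \|a\|\le1,\ |\kappa|\le\ym\sqrt t\}.
\]
We identify $g$ with the vector $(g(\Yk))_{k\in[n]}$ and write $\partial_sg(y)=g(y)-g(y-y_se_s)$. Define
\begin{equation}\label{eq:Phi}
\Phi_{z,z'}(J;m,g)=\frac1n\bigl\langle P^\perp_{z,z'}g,\,(T-\bY J)m\bigr\rangle-\frac1n\sum_{k,s}m_s\widehat R_{ks}\,\partial_sg(\Yk).
\end{equation}
The projection removes the intercept if either $z$ or $z'$ is the true sequence. The last sum corrects for the dependence between the noise and the regressors.

Let $\cG(m)$ be the finite set of $g_{a,\kappa}$ in which $a$ is a nonzero vector $(J-J')m$ scaled to unit length, with $J,J'\in\cJ$, and $\kappa\in\{a^\top\Yk:k\in[n]\}$. For a finite family $\cM$ of \emph{probes} $m$, put
\[
F(J,z,z')^2=\sum_{m\in\cM}\ \max_{g\in\cG(m)}\Phi_{z,z'}(J;m,g)^2 ,\qquad F\ge0,
\]
where an empty maximum is zero. Choose $(J,z)\in\cJ\times\Sz$ to minimize $\max_{z'\in\Sz}F(J,z,z')$, and return $J$.

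\smallskip
\noindent\emph{Output.} Run the selection with $\cM_1=(e_s)_{s\in[t]}$ to get $J^{(1)}$, and with $\cM_2=(\Yk/\sqrt n)_{k\in[n]}$ to get $J^{(2)}$. The estimator $\check p=(\check\Theta,\{\check\gamma^{(k)}\})$ is a point of $\Cn$ nearest in $d_n$ to
\begin{equation}\label{eq:raw}
\bigl(J^{(1)}/2,\ \{\widehat H_k-J^{(2)}\Yk\}_{k\in[n]}\bigr).
\end{equation}

No step evaluates a $t$-dimensional partition function. With the short list, the procedure solves $O(t|\Sz|)$ convex programs and performs $\mathrm{poly}(n,t,|\Sz|)$ further operations. As in \cite{SS}, the analysis assumes exact minimizers. The long list is exponentially large, and we use it to obtain the sharp dependence of $d_n$ on $\delta$.

\subsection{Guarantees}

\noindent\textbf{Finite-Sample Upper Bound.}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $n\ge C_0(t^2+L+\ell)$. With probability at least $1-\delta$, the estimator based on the long list satisfies
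\begin{align}
\|\check\Theta-\Theta^\star\|_\F^2&\le C\Bigl\{\frac{t^2+t\ell}{n}+\frac{L^2}{n^2}\Bigr\},\label{eq:upTheta}\\
d_n(\check p,p^\star)^2&\le C\Bigl\{\frac{t^2+t\ell+L}{n}+\frac{tL^2}{n^2}\Bigr\}.\label{eq:upJoint}
\end{align}
The same holds for the short list, with $C_0$ and $C$ depending also on $\delta$.
\end{theorem}

\smallskip
The reason for the square in \eqref{eq:upTheta} is visible in \eqref{eq:Phi}. At the truth, the leading noise term does not involve the competing labels. They enter mainly through a product of two errors, each of which grows with $L$ like $\sqrt{L/n}$.

\medskip
\noindent\textbf{Minimax Lower Bound.}

\begin{theorem}\label{thm:lower}
Consider Ising models with $\alpha,\beta>0$ and $K\ge2$. There are constants $c,t_0>0$ with the following property. Let $t\ge t_0$, $L\ge0$, $\delta\le1/8$ and $n\ge t^2+L+\ell$. For each inequality below there is a class $\Sz$ with $\log|\Sz|\le L$ such that every estimator $\widetilde p$ satisfies the inequality with probability greater than $\delta$ for some $p^\star\in\Cn$:
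\begin{align}
\|\widetilde\Theta-\Theta^\star\|_\F^2&\ge c\Bigl\{\frac{t^2}{n}+\frac{L^2}{n^2}\Bigr\},\label{eq:lowTheta}\\
d_n(\widetilde p,p^\star)^2&\ge c\Bigl\{\frac{t^2+t\ell+L}{n}+t\min\Bigl(\frac{L^2}{n^2},\Bigl(\frac tn\Bigr)^{1/K}\Bigr)\Bigr\}.\label{eq:lowJoint}
\end{align}
\end{theorem}

\smallskip
Thus \eqref{eq:upTheta} is optimal for every $L$ in its range when $\ell\lesssim t$. The bound \eqref{eq:upJoint} is optimal, including in $\delta$, when $L\le\max\{n/t,\ n(t/n)^{1/(2K)}\}$.

\smallskip
\begin{example}[Change points]
With two components and one unknown change point, $L=\log(n+1)$, and \eqref{eq:upJoint} becomes $d_n^2\lesssim(t^2+t\ell+\log n)/n$. At fixed confidence, $O((t^2+\log(1/\varepsilon))/\varepsilon^2)$ samples therefore suffice, with polynomially many convex programs. The general bound of \cite{SS} for this example is $O(t^5\log(2+t/\varepsilon^2)/\varepsilon^2)$. With $q$ change points, $L\le(q+1)\log(Kn)$. The interaction matrix is then still estimated at rate $t^2/n$ as long as $q\log n\le ct\sqrt n$.
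\end{example}

\smallskip
\noindent\emph{Implications of Theorem~\ref{thm:upper}.}
Fix $t$ and suppose, as in \cite{SS}, that $L=O(n^\zeta)$ with $\zeta<1$. The squared interaction error improves from $O(n^{\zeta-1}+n^{-1}\log n)$ to $O(n^{2\zeta-2}+n^{-1})$, which is the parametric rate for all $\zeta\le1/2$. The label guarantee of \cite[Cor.~1]{SS} inherits the smaller sample size.

\begin{corollary}\label{cor}
Let $0<\varepsilon\le1$. Each of the following holds with probability at least $1-\delta$, with $C$ depending on $\delta$ if the short list is used.
\begin{itemize}
\item[(a)] If $n\ge C\{(t^2+t\ell)/\varepsilon^2+L/\varepsilon\}$, then $\|\check\Theta-\Theta^\star\|_\F\le\varepsilon$.
\item[(b)] If $n\ge C\{(t^2+t\ell+L)/\varepsilon^2+\sqrt t\,L/\varepsilon\}$, then $d_n(\check p,p^\star)\le\varepsilon$.
\item[(c)] In (b), suppose also that each class has at least $wn$ samples, that the $\gamma_u^\star$ are pairwise at least $\Delta$ apart, and that $\varepsilon^2<w\Delta^2/4$. Then, up to a permutation, each $\gamma^\star_u$ is estimated within $\varepsilon/\sqrt w$, and at most a fraction $4\varepsilon^2/\Delta^2$ of the labels are wrong.
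\end{itemize}
\end{corollary}

\section{Conclusions}
We found the minimax rate for the shared interaction matrix, and the minimax rate for the joint loss over a wide range of label entropies. Three questions remain. Our bounds on $d_n$ do not meet when $L$ exceeds both $n/t$ and $n(t/n)^{1/(2K)}$; higher moments of the marginal mixture may help there. Our lower bounds concern the worst class of a given size, and particular classes can be easier. Finally, we have not optimized the constants, which grow exponentially in $\alpha$ and $\beta$, as they do in \cite{SS}.

\section*{Appendix}
\section{Proof of Theorem~\ref{thm:upper}}

Throughout, $n\ge C_0(t^2+L+\ell)$ with $C_0$ large. ``With high probability'' means with failure probability at most $\delta/100$. We use fewer than $100$ such events, and the three lemmas below hold on their intersection. To cover a union of $e^{x_0}$ events that each have probability $e^{-x}$, we take $x=x_0+\ell+5$.

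Write
\begin{gather*}
H^\star=H(p^\star),\qquad \xi_{ks}=\bY_{ks}-A'(H^\star_{ks}),\qquad R_{ks}=r(\bY_{ks},H^\star_{ks}),\\
D=\widehat H-H^\star,\qquad \cE=T-H^\star-R,\qquad \rho^2=(t^2+L+\ell)/n\le1 ,
\end{gather*}
and $P_\star=P_{z^\star,z^\star}$. Let $\cG_s$ consist of the $g_{a,\kappa}\in\cG$ with $a_s=0$.

\begin{lemma}[Pilot]\label{lem:pilot}
\begin{itemize}
\item[(a)] For each $z\in\Sz$, a largest cell $\cI$ of $(z^\star,z)$ satisfies $\sum_{k\in\cI}\min\{(a^\top\Yk-\kappa)^2,1\}\ge cn$ for all unit vectors $a$ and all $\kappa\in\R$.
\item[(b)] $\|D\|_\F^2\le Cn\rho^2$.
\item[(c)] $\|\cE m\|_1\le Cn\rho\|m\|_\infty$ for all $m\in\R^t$.
\end{itemize}
\end{lemma}

\begin{lemma}[The statistic at the truth]\label{lem:truth}
For all $z'\in\Sz$, $m\in\R^t$ and $g\in\cG$,
\begin{align}
|\Phi_{z^\star,z'}(J^\star;m,g)|&\le C\|m\|\Bigl(\sqrt{\frac{t+\ell}{n}}+\frac Ln\Bigr)+C\rho\|m\|_\infty,\label{eq:t1}\\
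\sum_s\sup_{g\in\cG_s}\Phi_{z^\star,z'}(J^\star;e_s,g)^2&\le C\Bigl(\frac{t(t+\ell)}n+\frac{L^2}{n^2}\Bigr).\label{eq:t2}
\end{align}
\end{lemma}

\begin{lemma}[A good candidate]\label{lem:list}
Some $J_0\in\cJ$ satisfies, for both $\cM=\cM_1$ and $\cM=\cM_2$,
\[
\epsilon_0^2:=\sum_{m\in\cM}\Bigl\{\|(J_0-J^\star)m\|^2+\frac1n\|P_\star^\perp\bY(J_0-J^\star)m\|^2\Bigr\}\le\frac{Ct^2}{n}.
\]
For the short list, $C_0$ and $C$ depend also on $\delta$.
\end{lemma}

We first deduce the theorem. Let $(\check J,\check z)$ be selected with probes $\cM$, and put $\epsilon_1=\max_{z'}F(J^\star,z^\star,z')$. Since $|g|\le1$ and the cells of $(z^\star,z')$ refine the true classes,
\[
|\langle P^\perp_{z^\star,z'}g,\bY b\rangle|\le\sqrt n\,\|P_\star^\perp\bY b\|\qquad(b\in\R^t).
\]
Hence $\max_{z'}F(J_0,z^\star,z')\le\epsilon_0+\epsilon_1$. Minimality of $(\check J,\check z)$ and symmetry of $F$ in $(z,z')$ give
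\begin{equation}\label{eq:both}
F(\check J,\check z,z^\star)\le\epsilon_0+\epsilon_1,\qquad F(J_0,\check z,z^\star)\le\epsilon_0+\epsilon_1 .
\end{equation}

Fix $m\in\cM$ with $b=(\check J-J_0)m\ne0$. Put $a=b/\|b\|$ and $v_k=a^\top\Yk$. Let $\cI$ be the cell of $(z^\star,\check z)$ from Lemma~\ref{lem:pilot}(a), and let $\kappa$ be a median of $(v_k)_{k\in\cI}$ chosen among these values. Then $g=g_{a,\kappa}\in\cG(m)$. Summing over the cells $\cI'$,
\[
\langle P^\perp_{\check z,z^\star}g,v\rangle=\sum_{\cI'}\frac1{2|\cI'|}\sum_{k,l\in\cI'}(v_k-v_l)(g_k-g_l).
\]
Every summand is nonnegative. For each $k\in\cI$, at least half of the $l\in\cI$ have $v_l$ weakly on the other side of $\kappa$. The right side is therefore at least
\[
\frac14\sum_{k\in\cI}|v_k-\kappa|\tanh|v_k-\kappa|\ge\frac{\tanh1}{4}\sum_{k\in\cI}\min\{(v_k-\kappa)^2,1\}\ge cn .
\]
It follows that $\Phi_{\check z,z^\star}(J_0;m,g)-\Phi_{\check z,z^\star}(\check J;m,g)\ge c\|b\|$. Square, sum over $m$, and use \eqref{eq:both} and the definition of $\epsilon_0$ to get
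\begin{equation}\label{eq:oracle}
\sum_{m\in\cM}\|(\check J-J^\star)m\|^2\le C(\epsilon_0^2+\epsilon_1^2).
\end{equation}

For $\cM_1$, the zero diagonals give $\cG(e_s)\subseteq\cG_s$. So \eqref{eq:t2} and \eqref{eq:oracle} bound $\|J^{(1)}-J^\star\|_\F^2$ by the right side of \eqref{eq:upTheta}.

For $\cM_2$ we have $\sum_m\|m\|^2\le t\ym^2$ and $\sum_m\|m\|_\infty^2\le\ym^2$. So \eqref{eq:t1} and \eqref{eq:oracle} bound $n^{-1}\sum_k\|(J^{(2)}-J^\star)\Yk\|^2$ by the right side of \eqref{eq:upJoint}. Moreover
\[
\widehat H_k-J^{(2)}\Yk-\gamma^{\star(k)}=D_k-(J^{(2)}-J^\star)\Yk,
\]
and Lemma~\ref{lem:pilot}(b) controls $D$. Thus \eqref{eq:raw} satisfies both bounds. The set $\Cn$ is the product of $\Lambda_\Theta$ and a set of sequences, and it contains $p^\star$. Projecting onto it therefore at most doubles the error of each of the two parts. \done

\subsection{Concentration Tools}

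Call a random vector $U$ \emph{$\sigma$-subgaussian} if $\E e^{u^\top U}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. Writing $e^{\|v\|^2}=\E e^{\sqrt2G^\top v}$ with $G$ standard Gaussian gives
\begin{equation}\label{eq:sg}
\E e^{\|MU\|^2}\le e^{2\sigma^2\|M\|_\F^2}\qquad\text{if }\sigma\|M\|_{\rm op}\le1/2 .
\end{equation}
In particular, for an orthogonal projection $P$ of rank $d$,
\begin{equation}\label{eq:proj}
\pr\{\|PU\|^2>4\sigma^2(d+x)\}\le e^{-x}.
\end{equation}
We use the bounded-differences, symmetrization and contraction inequalities in their standard forms \cite{BLM}. We also use the exponential Efron--Stein inequality \cite[Thm.~2, with $\lambda=1$ and $\theta=1/2$]{BLM03}. It states that if $Z$ is a bounded function of independent variables $Y=(Y_j)_j$, and $Z^{(j)}$ is its value after resampling $Y_j$, then
\begin{equation}\label{eq:ES}
\E e^{Z-\E Z}\le\E e^{2V_+},\qquad V_+=\sum_j\E[(Z-Z^{(j)})_+^2\mid Y].
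\end{equation}

Let $Y$ be one sample with parameters $(\Theta,\gamma)\in\Lambda_\Theta\times\Lambda_\gamma$, and let $h=\gamma+2\Theta Y$. A \emph{residual vector} has coordinates $\chi_s=\psi_s(h_s)(Y_s-A'(h_s))$, where each $\psi_s$ is one of the functions $\pm1$, $\pm1/A''$, $\pm A'''/(A'')^2$.

\begin{lemma}\label{lem:one}
Let $\chi$ be a residual vector, and let $f=\omega+\Omega Y$, where $\omega\in\R^t$ and $\Omega$ has zero diagonal.
\begin{itemize}
\item[(i)] $\chi$ is $C$-subgaussian.
\item[(ii)] If $\|\Omega\|_\F\le c_1$, then $\E\exp\{\chi^\top f-C_1(\|f\|^2+\|\Omega\|_\F^2)\}\le1$.
\item[(iii)] $\E\min\{(a^\top Y-\kappa)^2,1\}\ge c$ for every unit vector $a$ and every $\kappa\in\R$.
\item[(iv)] $\E\chi^\top f=0$ and $\E(\chi^\top f)^2\le C\,\E\|f\|^2$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.}
Put $J=2\Theta$. Given $Y$, declare each pair $\{s,j\}$ closed, independently, with probability $\exp(-\ym^2|J_{sj}|-J_{sj}Y_sY_j)$, and open otherwise. The joint density of $Y$ and the open graph is proportional to
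\[
\prod_se^{\gamma_sy_s}\prod_{\{s,j\}\text{ closed}}e^{-\ym^2|J_{sj}|}\prod_{\{s,j\}\text{ open}}\bigl(e^{J_{sj}y_sy_j}-e^{-\ym^2|J_{sj}|}\bigr).
\]
Let $I$ be the set of isolated vertices of the open graph, and let $\cF$ be generated by the graph and $(Y_s)_{s\notin I}$. Given $\cF$, the coordinates in $I$ are independent, with densities proportional to $e^{\gamma_sy}$. Also
\[
q_s:=\pr(s\in I\mid Y)=\exp\{-\ym^2\|J_s\|_1-Y_s(JY)_s\}\ge e^{-4\beta\ym^2}.
\]

Set $\eta_s=\mathbf 1\{s\in I\}\chi_s/q_s$, so that $\E[\eta\mid Y]=\chi$. For $s\in I$, the mean $\E[\eta_s\mid\cF,Y_{-s}]$ is a multiple of $\int e^{h_sy}(y-A'(h_s))\,\mathcal U(dy)=0$. With the graph fixed, changing $Y_j$ changes $\eta_s$ by at most
\[
B_{sj}=C(\mathbf 1\{s=j\}+|J_{sj}|).
\]
The matrix $B$ is symmetric with bounded row sums, so $\|B\|_{\rm op}\le C$. By bounded differences, $\eta$ is $C$-subgaussian given $\cF$. So is $W=Y-\E_\cF Y$. Jensen's inequality now gives (i).

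For (ii), let $Z=3\eta^\top\Omega W$. The zero diagonal gives $\E_\cF Z=0$. Resampling $Y_j$, $j\in I$, changes $Z$ by at most
\[
C\bigl\{(B|\Omega W|)_j+|(\Omega^\top\eta)_j|+\|\Omega_{\cdot j}\|\bigr\},
\]
where $|\cdot|$ acts entrywise. Hence $V_+\le C(\|\Omega W\|^2+\|\Omega^\top\eta\|^2+\|\Omega\|_\F^2)$. For small $\|\Omega\|_\F$, inequality \eqref{eq:ES}, Cauchy--Schwarz and \eqref{eq:sg} yield
\begin{equation}\label{eq:chaos}
\E_\cF e^{3\eta^\top\Omega W}\le e^{C\|\Omega\|_\F^2}.
\end{equation}
Write $f=\bar f+\Omega W$ with $\bar f=\E_\cF f$. Then $\|f\|^2\ge\|\bar f\|^2/2-\|\Omega W\|^2$, and H\"older's inequality gives
\[
\E_\cF e^{\eta^\top f-C_1\|f\|^2}\le e^{-C_1\|\bar f\|^2/2}\bigl(\E_\cF e^{3\eta^\top\bar f}\ \E_\cF e^{Z}\ \E_\cF e^{3C_1\|\Omega W\|^2}\bigr)^{1/3}.
\]
Choose $C_1$ so that the prefactor cancels the first expectation, and then choose $c_1$ small. The right side is at most $e^{C\|\Omega\|_\F^2}$. Apply Jensen's inequality given $Y$ and enlarge $C_1$ to obtain (ii).

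For (iii), condition on $\cF$. Then $a^\top Y-\kappa$ is a constant plus $\sum_{s\in I}a_sW_s$. Its variance $\sigma^2$ is comparable to $\sum_{s\in I}a_s^2\le1$, and its fourth moment is at most $C$ times the square of its second moment. By Paley--Zygmund, its square is at least $\sigma^2/2$ with probability at least $c$. The expectation in (iii) is thus at least $c\sum_sa_s^2\,\pr(s\in I)\ge c$.

For (iv), $f_s$ does not depend on $Y_s$, so the mean vanishes. Apply (ii) to $\lambda f$ and expand to second order as $\lambda\to0$. This gives $\E(\chi^\top f)^2\le2C_1(\E\|f\|^2+\|\Omega\|_\F^2)$, and (iii) gives $\|\Omega\|_\F^2\le C\,\E\|f\|^2$. \done

\smallskip
Fix a partition of $[n]$ into at most $K^2$ cells. Let $\mathcal W$ be the linear space of pairs $w=(\{\omega^{(k)}\}_k,\Omega)$ in which $\omega^{(k)}\in\R^t$ is constant on cells and $\Omega$ has zero diagonal. Let $D(w)$ have rows $\omega^{(k)}+\Omega\Yk$, and put $Q(w)=\|D(w)\|_\F^2+n\|\Omega\|_\F^2$.

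\begin{lemma}\label{lem:unif}
Let row $k$ of $X$ be a residual vector of $\Yk$, with a deterministic choice of the functions $\psi$. For $0\le x\le4n$, with probability at least $1-e^{-x}$,
\[
|\langle X,D(w)\rangle|\le C\sqrt{(t^2+x)\,Q(w)}\qquad\text{for all }w\in\mathcal W .
\]
\end{lemma}

\noindent\emph{Proof.}
Let $\pi$ be the standard Gaussian measure on $\mathcal W$ for the squared norm $Q_0(w)=n\|\Omega\|_\F^2+t^{-1}\sum_k\|\omega^{(k)}\|^2$. Since $\|\Yk\|^2\le t\ym^2$, we have $Q_0\le CQ$. Under $\pi$, the means of $n\|\Omega\|_\F^2$, $\sum_k\|\omega^{(k)}\|^2$ and $\sum_k\|\Omega\Yk\|^2$ are at most $t^2$, $K^2t^2$ and $\ym^2t^2$. So $\int Q\,d\pi\le Ct^2$ for every data set. By Markov's inequality, the symmetric set $\mathcal B=\{w:\|\Omega\|_\F\le c_1/2\}$ has $\pi(\mathcal B)\ge1/2$.

By Lemma~\ref{lem:one}(ii) and independence,
\[
M=\int_{\|\Omega'\|_\F\le c_1}e^{\langle X,D(w')\rangle-C_1Q(w')}\,\pi(dw')
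\]
has mean at most one. Hence $M\le e^x$ with probability at least $1-e^{-x}$.

For $w\in\mathcal B$, substitute $w'=w+w''$, restrict to $w''\in\mathcal B$, and apply Jensen's inequality under $\pi(\cdot\mid\mathcal B)$. All terms linear in $w''$ average to zero, including the one from shifting the Gaussian density. We get
\[
\log(2M)\ge\langle X,D(w)\rangle-C_1Q(w)-\tfrac12Q_0(w)-2C_1\int Q\,d\pi .
\]
So $\langle X,D(w)\rangle\le C(Q(w)+t^2+x)$ on $\mathcal B$. Any $w\ne0$ can be rescaled so that $Q(w)=c_1^2(t^2+x)/20$. Then $\pm w\in\mathcal B$, because $t^2+x\le5n$. The claim follows by homogeneity. \done

\begin{lemma}\label{lem:ridge}
Let $\varphi:\R\to[-1,1]$ be $2$-Lipschitz, and let $U_k$ be a function of $\Yk$ with $\E e^{cU_k^2}\le2$. With probability at least $1-e^{-x}$,
\[
\sup_{\|a\|\le1,\ |\kappa|\le\ym\sqrt t}\ \Bigl|\sum_k\bigl\{U_k\varphi(a^\top\Yk-\kappa)-\E U_k\varphi(a^\top\Yk-\kappa)\bigr\}\Bigr|\le C\sqrt{n(t+x)} .
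\]
\end{lemma}

\noindent\emph{Proof.}
Let $\sigma_k$ be independent random signs. By symmetrization and contraction, the supremum has mean at most
\[
C\,\E\Bigl\|\sum_k\sigma_kU_k\Yk\Bigr\|+C\sqrt t\,\E\Bigl|\sum_k\sigma_kU_k\Bigr|\le C\sqrt{nt}.
\]
The $k$th increment of its Doob martingale is bounded by $|U_k|+\E|U_k|$, which is independent of the earlier samples. The increments are therefore conditionally $C$-subgaussian, and a Chernoff bound finishes the proof. \done

\subsection{Proof of Lemma~\ref{lem:pilot}}

For (a), apply Lemma~\ref{lem:ridge} with $U_k=\mathbf 1\{k\in\cI\}$ and $\varphi(v)=\min(v^2,1)$, and take a union over $z$. The sum has mean at least $cn/K^2$ by Lemma~\ref{lem:one}(iii). It deviates from its mean by at most $C\sqrt{n(t+L+\ell)}$, which is less than half of that when $C_0$ is large. Moving $\kappa$ beyond $\pm\ym\sqrt t$ cannot decrease the sum.

For (b), let $\widehat z\in\Sz$ be a label sequence of $\widehat p$. Then $D=D(w)$ for the partition given by $(z^\star,\widehat z)$, where $\omega^{(k)}=\widehat\gamma^{(k)}-\gamma^{\star(k)}$ and $\Omega=2(\widehat\Theta-\Theta^\star)$. Part (a) gives $\|D_{\cdot s}\|^2\ge cn\|\Omega_s\|^2$, so $Q(w)\le C\|D\|_\F^2$. Optimality of $\widehat p$ and $A''\ge c$ give $c\|D\|_\F^2\le\langle\xi,D\rangle$. Lemma~\ref{lem:unif}, with a union over $\Sz$, bounds the right side by $C\sqrt{n\rho^2Q(w)}$. Hence $Q(w)\le Cn\rho^2$.

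For (c), let $X_{ks}=-\xi_{ks}A'''(H^\star_{ks})/A''(H^\star_{ks})^2$. The derivative of $r(\bY_{ks},\cdot)$ at $H^\star_{ks}$ is $-1+X_{ks}$, so Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|\cE_{ks}-X_{ks}D_{ks}|\le CD_{ks}^2,\qquad|\widehat R_{ks}-R_{ks}|\le C|D_{ks}| .
\end{equation}
For $\|m\|_\infty\le1$ it follows that
\[
\|\cE m\|_1\le\max_{\sigma\in\{\pm1\}^n,\ \sigma'\in\{\pm1\}^t}\ \sum_{k,s}\sigma_k\sigma'_sX_{ks}D_{ks}+C\|D\|_\F^2 .
\]
Apply Lemma~\ref{lem:unif} with a union over $\Sz$ and all $2^{n+t}$ sign patterns, for which $x\le4n$. The maximum is at most $C\sqrt{nQ(w)}\le Cn\rho$. The last term is at most $Cn\rho^2\le Cn\rho$. \done

\subsection{Proof of Lemma~\ref{lem:truth}}

Write $P=P_{z^\star,z'}$ and $N=t\log n+L+\ell$. Since $n\ge t^2$,
\begin{equation}\label{eq:N}
N/n\le C\sqrt{(t+\ell)/n}+L/n .
\end{equation}
For each fixed $g\in\cG$, let $\E g=(\E g(\Yk))_k$ and $\bar g=g-\E g$. The vector $\E g$ and the columns of $\Gamma^\star$ are constant on true classes, so $P^\perp$ annihilates them. Also $T-\bY J^\star=\Gamma^\star+R+\cE$. Therefore $n\Phi_{z^\star,z'}(J^\star;m,g)=E_1-E_2+E_3-E_4$, where
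\begin{align*}
E_1&=\langle\bar g,Rm\rangle-\sum_{k,s}m_sR_{ks}\partial_sg(\Yk),&
E_2&=\langle P\bar g,PRm\rangle,\\
E_3&=\langle P^\perp g,\cE m\rangle,&
E_4&=\sum_{k,s}m_s(\widehat R_{ks}-R_{ks})\partial_sg(\Yk).
\end{align*}
By Lemma~\ref{lem:one}(i) and independence, $R$ is $C$-subgaussian as a vector in $\R^{nt}$. All bounds below hold with high probability, uniformly in $z'$, $m$ and $g$.

\smallskip
\noindent\emph{(a) The term $E_1$.} This term does not involve $z'$. It equals
\[
\sum_{k,s}m_sR_{ks}\{g(\Yk-\Yk_se_s)-\E g(\Yk)\}.
\]
The expression in braces does not depend on $\Yk_s$, so $E_1$ has mean zero. For $g=g_{a,\kappa}$ we can also write
\begin{align*}
E_1={}&\sum_k(R_k^\top m)g(\Yk)-\langle\E g,P_\star Rm\rangle\\
&-\sum_sm_sa_s\int_0^1\sum_kR_{ks}\Yk_s\tanh'\bigl((a-\lambda a_se_s)^\top\Yk-\kappa\bigr)\,d\lambda .
\end{align*}
We bound the deviation of each of the three pieces from its mean. The first is linear in $m$, so it suffices to apply Lemma~\ref{lem:ridge} to the at most $5^t$ points of a $1/2$-net of the unit sphere. The second has mean zero and is at most $\sqrt n\|P_\star R\|_\F\|m\|$ in absolute value, which \eqref{eq:proj} controls. For the third, apply Lemma~\ref{lem:ridge} for each $s$ with $U_k=R_{ks}\Yk_s$, and use $\sum_s|m_sa_s|\le\|m\|$. Together,
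\[
|E_1|\le C\|m\|\sqrt{n(t+\ell)} .
\]

\noindent\emph{(b) The term $E_2$.} In the supremum norm on $\mathcal Y^t$, the class $\cG$ and each $\cG_s$ have $1/n$-nets of size $e^{Ct\log n}$. For fixed $g$, the entries of $\bar g$ are independent, centered and bounded. Apply \eqref{eq:proj} with a union over the net and $\Sz$. This gives $\|P\bar g\|^2\le CN$ and $\|PR\|_\F^2\le CN$. Hence
\[
|E_2|\le C\sqrt N\,\|PRm\|\le CN\|m\| .
\]

\noindent\emph{(c) The terms $E_3$ and $E_4$.} The entries of $P^\perp g$ lie in $[-2,2]$, so Lemma~\ref{lem:pilot}(c) gives $|E_3|\le Cn\rho\|m\|_\infty$. Since $|\partial_sg|\le\ym|a_s|$, inequality \eqref{eq:taylor} gives
\[
|E_4|\le C\|m\|_\infty\sum_k\|D_k\|\le Cn\rho\|m\|_\infty.
\]
With \eqref{eq:N}, this proves \eqref{eq:t1}.

\smallskip
\noindent\emph{(d) Coordinate probes.} Let $m=e_s$ and $g\in\cG_s$. Then $E_4=0$, and we sharpen the bound on $E_3$. Condition on all columns of $\bY$ other than column $s$. For $z\in\Sz$, let $\mathcal V_z\subseteq\R^n$ be spanned by these columns and the indicators of the cells of $(z^\star,z)$. Its dimension is at most $t+K^2$, and $D_{\cdot s}\in\mathcal V_{\widehat z}$.

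With $X$ as in \eqref{eq:taylor}, the vector $(P^\perp g)\circ X_{\cdot s}$ has conditionally independent, centered and bounded entries. Apply \eqref{eq:proj} with a union over $s$, $z$, $z'$ and the net of $\cG_s$. The projection of this vector onto $\mathcal V_z$ then has norm at most $C\sqrt N$. By \eqref{eq:taylor},
\[
|E_3|\le C\sqrt N\,\|D_{\cdot s}\|+C\|D_{\cdot s}\|^2 .
\]
Now take suprema over $\cG_s$, square, and sum over $s$. The terms $E_1$, $E_2$ and $E_3$ contribute at most $Cnt(t+\ell)$, $CN\|PR\|_\F^2\le CN^2$ and $C(N+n\rho^2)^2$, respectively. Finally, $N/n+\rho^2\le C\sqrt{t(t+\ell)/n}+2L/n$. This proves \eqref{eq:t2}. \done

\subsection{Proof of Lemma~\ref{lem:list}}

For the long list, the net point nearest to $J^\star$ has $\epsilon_0^2\le Ct^2/n^2$. For the short list we take $J_0=J^{z^\star}$. Below, $C_\delta$ and $C_0$ may depend on $\delta$, and sums over $k$ run over the kept samples. At least $n/K$ samples are kept and at most $n/t$ are dropped.

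\smallskip
\noindent\emph{(a) Whitening.} Let $x_k\in\R^d$, $d\le t+K$, consist of the indicators of the kept classes followed by $\Yk$. Put $\Sigma=\sum_k\E x_kx_k^\top$. Let $n_u$ and $\mu_u$ be the size and the mean vector of class $u$. For $\theta=((\omega_u)_u,b)$, Lemma~\ref{lem:one}(iii) gives
\begin{equation}\label{eq:Sigma}
\theta^\top\Sigma\theta\ge\sum_{u\text{ kept}}n_u(\omega_u+b^\top\mu_u)^2+cn\|b\|^2 .
\end{equation}
For $k$ in class $u$ we have $(\theta^\top x_k)^2\le2(\omega_u+b^\top\mu_u)^2+8\ym^2t\|b\|^2$, and $n_u\ge n/(Kt)$. So $\phi_k=\Sigma^{-1/2}x_k$ always satisfies $\|\phi_k\|^2\le Ct/n$. It follows that $\E\|\sum_k\phi_k\phi_k^\top-\Id\|_\F^2\le Ct^2/n$. With high probability, therefore,
\begin{equation}\label{eq:design}
\tfrac12\Id\preceq\sum_k\phi_k\phi_k^\top\preceq2\Id .
\end{equation}

\noindent\emph{(b) Linearization.} Let $\widehat v_s$ be $\Sigma^{1/2}$ times the error of the coefficient vector fitted at node $s$. It lies in the subspace $\mathcal L_s=\Sigma^{1/2}\{\theta:b_s=0\}$. Let $\phi_{ks}$ be the orthogonal projection of $\phi_k$ onto $\mathcal L_s$. It is an affine function of $\Yk$ that does not involve $\Yk_s$. On $\mathcal L_s$ define
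\[
\widehat M_s=\sum_kA''(H^\star_{ks})\phi_{ks}\phi_{ks}^\top,\qquad M_s=\E\widehat M_s\succeq c\,\Id,\qquad v_s=M_s^{-1}\sum_k\xi_{ks}\phi_{ks},
\]
and put
\[
\Delta_s=\|(\widehat M_s-M_s)v_s\|^2+\sum_k(\phi_{ks}^\top v_s)^4.
\]

The matrix $\widehat M_s$ and the event $\mathcal A_s=\{\sum_k\phi_{ks}\phi_{ks}^\top\preceq2\Id\}$ are determined by the columns of $\bY$ other than $s$. Given those columns, $v_s$ is $C$-subgaussian on $\mathcal A_s$. Thus
\[
\E\mathbf 1_{\mathcal A_s}\Delta_s\le C\,\E\|\widehat M_s-M_s\|_\F^2+C\sum_k\E\|\phi_k\|^4\le Ct^2/n\le C .
\]
The event \eqref{eq:design} implies every $\mathcal A_s$. By Markov's inequality and \eqref{eq:proj}, we may add to it the high-probability bounds $\sum_s\Delta_s\le C_\delta t$ and $\max_s\|v_s\|^2\le C_\delta t$. The second gives $|\phi_{ks}^\top v_s|\le C_\delta t/\sqrt n\le1$, so $v_s$ is feasible for the program at node $s$.

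In these coordinates, the gradient of the objective at $v_s$ is $(\widehat M_s-M_s)v_s+\sum_k\phi_{ks}\,O((\phi_{ks}^\top v_s)^2)$. By \eqref{eq:design}, its squared norm is at most $C\Delta_s$, and the objective is $c$-strongly convex on the feasible set. Hence $\|\widehat v_s-v_s\|^2\le C\Delta_s$. Let $\widehat V$ and $V$ have columns $\widehat v_s$ and $v_s$. We have shown that $\|\widehat V-V\|_\F^2\le C_\delta t$.

\smallskip
\noindent\emph{(c) Cancellation across nodes.} For deterministic $m$ and a unit vector $e\in\R^d$,
\[
e^\top Vm=\sum_k\sum_s\xi_{ks}\,m_s\,e^\top M_s^{-1}\phi_{ks}.
\]
The outer summands are independent. By Lemma~\ref{lem:one}(iv), they are centered and their variances add up to at most $C\|m\|^2$. Summing over a basis gives $\E\|Vm\|^2\le Ct\|m\|^2$.

Let $G=\bY^\top\bY/n$ and $\bar G=\Id+\E G$, so that $\operatorname{tr}\bar G\le Ct$. Since $\E\|G-\E G\|_\F^2\le Ct^2/n$, with high probability $\sum_{m\in\cM}mm^\top\preceq\bar G$ for both families of probes. Also $\E\operatorname{tr}(V\bar GV^\top)\le Ct^2$. With high probability, then,
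\[
\sum_{m\in\cM}\|\widehat Vm\|^2\le2\operatorname{tr}(V\bar GV^\top)+2\|\widehat V-V\|_\F^2\operatorname{tr}\bar G\le C_\delta t^2 .
\]

Finally, $\widehat Vm=\Sigma^{1/2}\theta$ for some $\theta=((\omega_u)_u,b)$ with $b=(J_0-J^\star)m$. By \eqref{eq:Sigma}, $n\|b\|^2\le C\|\widehat Vm\|^2$. Treating kept and dropped samples separately and using \eqref{eq:design},
\[
\|P_\star^\perp\bY b\|^2\le\sum_k(\theta^\top x_k)^2+\frac nt\cdot t\ym^2\|b\|^2\le C\|\widehat Vm\|^2 .
\]
Summing over $m$ proves the lemma. \done

\medskip
\noindent\emph{Proof of Corollary~\ref{cor}.}
Parts (a) and (b) follow by substitution in Theorem~\ref{thm:upper}. For (c) we follow \cite{SS}. Averaging over class $u$ shows that some fitted vector is within $\varepsilon/\sqrt w<\Delta/2$ of $\gamma_u^\star$. These $K$ fitted vectors are distinct, and so they define the permutation. Each mislabeled sample then contributes more than $\Delta^2/4$ to $nd_n^2$. \done

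\section{Proof of Theorem~\ref{thm:lower}}

It suffices to prove each bound for its largest term. If $L<t$, all terms involving $L$ are at most $t^2/n$. When treating those terms we may therefore assume $L\ge t\ge t_0$. Below, $c_2>0$ is a sufficiently small constant.

We use the following facts from \cite[Ch.~2]{Tsy}.
\begin{itemize}
\item \emph{Varshamov--Gilbert.} For $d\ge8$, the cube $\{0,1\}^d$ contains $2^{d/8}$ points at pairwise Hamming distance at least $d/8$.
\item \emph{Fano.} If $N\ge2^8$ laws satisfy $\mathrm{KL}(Q_i\|Q_0)\le\frac18\log N$ for some law $Q_0$, every test among them has average error at least $3/4$.
\item \emph{Two points.} Every test between two laws has maximal error at least $(1-\mathrm{TV})/2$, and also at least $e^{-\mathrm{KL}}/4$.
\end{itemize}
We also use $\mathrm{KL}\le\log(1+\chi^2)$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. If the parameter sets of the hypotheses are pairwise at distance at least $2\varepsilon$, an estimator with error less than $\varepsilon$ identifies the true hypothesis.

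\smallskip
\noindent\emph{(a) The term $t^2/n$.} Take one label sequence, zero linear parameters, and off-diagonal entries $\Theta_{sj}\in\{0,c_2/\sqrt n\}$. These matrices are feasible since $n\ge t^2$. There are $e^{ct^2}$ of them at pairwise squared Frobenius distance at least $cc_2^2t^2/n$. Let $\E_0$ denote expectation under the uniform law. Since $\E_0e^{Y^\top\Theta Y}\ge1$, the divergence of one sample from the uniform law is at most $\log\E_0e^{2Y^\top\Theta Y}\le C\|\Theta\|_\F^2$. The last step is \eqref{eq:chaos} at zero parameters, where $\eta=W=Y$. The total divergence is at most $Cc_2^2t^2$, so Fano's inequality applies.

\smallskip
\noindent\emph{(b) The term $L/n$.} Take $\Theta=0$, $\gamma_1=0$ and $\gamma_2=c_2e_1$. Let the first $\lfloor L\rfloor$ labels range over $\{1,2\}$, and set the others to $1$. There are $e^{cL}$ such sequences with pairwise $d_n^2\ge cc_2^2L/n$. Each has divergence at most $Cc_2^2L$ from the constant sequence. Apply Fano's inequality.

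\smallskip
\noindent\emph{(c) Soft covering.} The second-order terms need a small class that imitates independent labels. Let $\bar P=\sum_u\pi_uP_u$ be a mixture, and put
\[
\nu=\sum_u\pi_u\int(dP_u/d\bar P)^2\,d\bar P.
\]
Draw $M=\lfloor e^L\rfloor$ sequences $z^1,\dots,z^M$ independently from $\pi^{\otimes n}$, and let $\Sz$ be the set of these sequences. The law $\bar Q=M^{-1}\sum_i\bigotimes_kP_{z^i_k}$ is an average of $M$ independent random laws with mean $\bar P^{\otimes n}$. Computing the variance of its density gives $\E\chi^2(\bar Q\|\bar P^{\otimes n})=(\nu^n-1)/M$. Hence
\begin{equation}\label{eq:cover}
\E\,\mathrm{TV}(\bar Q,\bar P^{\otimes n})\le1/4\qquad\text{if }\nu\le1+L/(2n).
\end{equation}

\smallskip
\noindent\emph{(d) The term $L^2/n^2$.} Let $\tau^2=c_2L/n$. Take $\Theta=0$ and two components with linear parameters $\pm\tau(e_1+e_2)$ and equal weights. Their densities relative to $\bar P$ are $1\pm\tanh(\tau(y_1+y_2))$, so $\nu\le1+4\tau^2$. By \eqref{eq:cover}, some class has $\mathrm{TV}(\bar Q,\bar P^{\otimes n})\le1/4$.

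The density of $\bar P$ is proportional to $\cosh(\tau(y_1+y_2))$. This is a single Ising model, with zero linear parameter and $\Theta_{12}=\frac14\log\cosh2\tau\ge c\tau^2$. So $\bar P^{\otimes n}$ belongs to our model, while $\bar Q$ is an average of laws with $\Theta=0$. Every test between them errs with probability at least $3/8$ under one of them. Together with (a), this proves \eqref{eq:lowTheta}.

\smallskip
\noindent\emph{(e) Hiding a rank-one interaction.} Let $P_0$ be the product law with linear parameter $\frac\alpha2\mathbf 1$. Its mean is $\mu\mathbf 1$, where $\mu=\tanh(\alpha/2)>0$. For $S\subseteq[t]$ and small $\tau$, put
\[
v=\tau\mathbf 1_S/\sqrt t,\qquad \zeta=v^\top(y-\mu\mathbf 1).
\]
Under $P_0$, the variable $\zeta$ is $\tau$-subgaussian.

Let $q\in\{1,K\}$. Let $(\theta_u,w_u)_{u\in[q]}$ be the nodes and the positive weights of the $q$-point Gauss--Hermite rule, which matches the standard normal moments up to order $2q-1$. Define $P_u$ by $dP_u/dP_0\propto\exp(\theta_u\zeta-\zeta^2/2)$. Since $y_s^2=1$, these are Ising models with a common interaction matrix:
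\begin{equation}\label{eq:hard}
\Theta_{sj}=-\tfrac12v_sv_j\ \ (s\ne j),\qquad
\gamma_u=\frac\alpha2\mathbf 1+\mu\tau^2\frac{|S|}{t}\mathbf 1_S+\theta_uv .
\end{equation}
The parameters are feasible for small $\tau$. When $|S|\asymp t$, the middle term of $\gamma_u$ has norm of order $\tau^2\sqrt t$, although $\|\Theta\|_\F\le\tau^2$.

Give $P_u$ the weight $\pi_u\propto w_u\E_{P_0}e^{\theta_u\zeta-\zeta^2/2}$. These weights are at least $c$, and they depend on $S$ only through $|S|$. The resulting mixture $\bar P_S$ has density relative to $P_0$ proportional to
\[
\Psi(\zeta)=e^{-\zeta^2/2}\sum_uw_ue^{\theta_u\zeta}.
\]
The function $\Psi$ is bounded, and moment matching gives $\Psi(\zeta)=1+O(\zeta^{2q})$ near zero. So $|\Psi(\zeta)-1|\le C\zeta^{2q}$ on $\R$. For small $\tau$ we get $\E_{P_0}\Psi\ge1/2$ and
\begin{equation}\label{eq:chi}
\mathrm{KL}(\bar P_S\|P_0)\le\chi^2(\bar P_S\|P_0)\le C\tau^{4q}.
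\end{equation}
Next, $dP_u/d\bar P_S=w_ue^{\theta_u\zeta}/(\pi_u\sum_{u'}w_{u'}e^{\theta_{u'}\zeta})$ is a $C$-Lipschitz function of $\zeta$ with mean one under $\bar P_S$. Since $d\bar P_S/dP_0\le C$,
\begin{equation}\label{eq:nu}
\nu\le1+C\,\E_{\bar P_S}\zeta^2\le1+C\tau^2 .
\end{equation}

\smallskip
\noindent\emph{(f) The term $t\ell/n$.} Take $q=1$, $S=[t]$, $\tau^4=c_2\ell/n$ and one constant label sequence. Then $\theta_1=0$, and $\bar P_S$ is a single Ising model. By \eqref{eq:hard}, its linear parameter is at distance $\mu\tau^2\sqrt t$ from that of $P_0$. By \eqref{eq:chi}, the divergence of $n$ samples is at most $\ell/5$. The maximal testing error is at least $e^{-\ell/5}/4$, which exceeds $\delta$ when $\delta\le1/8$.

\smallskip
\noindent\emph{(g) The last term of \eqref{eq:lowJoint}.} Take $q=K$ and
\[
\tau^2=c_2\min\{L/n,\ (t/n)^{1/(2K)}\}.
\]
We need a lower bound of order $t\tau^4$. If $t\tau^2\le C_2$ for a large constant $C_2$, then $t\tau^4\le C_2L/n$ and (b) suffices. So assume $t\tau^2>C_2$.

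Take a Varshamov--Gilbert code of length $\lfloor t/2\rfloor$ and append to each word its complement. This gives $e^{ct}$ sets $S$ of size $\lfloor t/2\rfloor$ whose pairwise symmetric differences have size at least $t/10$. By \eqref{eq:hard}, tuples built from different sets $S$, with any labels, are at $d_n$-distance at least
\[
c\tau^2\sqrt t-C\tau\ge\tfrac c2\,\tau^2\sqrt t .
\]

By \eqref{eq:chi}, $\mathrm{KL}(\bar P_S^{\otimes n}\|P_0^{\otimes n})\le Cc_2^{2K}t$. Fano's inequality shows that every test for $S$ has average error at least $3/4$ under the laws $\bar P_S^{\otimes n}$. The weights $\pi$ are the same for all these sets, so one random class serves them all. By \eqref{eq:cover} and \eqref{eq:nu}, some realization of it makes the average over $S$ of $\mathrm{TV}(\bar Q_S,\bar P_S^{\otimes n})$ at most $1/4$. For this class, every test has average error at least $1/2$ under the laws $\bar Q_S$. Each $\bar Q_S$ is an average of laws in our model. Hence every estimator has $d_n^2\ge ct\tau^4$ with probability at least $1/2$ for some $p^\star\in\Cn$. Together with (a), (b) and (f), this proves \eqref{eq:lowJoint}. \done

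\end{document}
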